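# Learning and Implementation on a Crowded Internet

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Shenker argued that when network users learn from their own payoffs at very different speeds, neither equilibrium nor dominance predicts play, and little can be implemented. We show that these predictions return when the network is crowded. Let $n$ players use arbitrary learning algorithms that respond within $N$ of their own steps. Suppose that $H$ nats describe, to fixed accuracy, the effect of aggregate play on everyone's payoffs. Each clock is steady and fixed in advance, but relative speeds are unrestricted.

If $n\gg NH$, sufficiently accurate and reliable learners carry out any fixed number of rounds of robust elimination of dominated actions, for most players at most times. Low-regret learners on periodic clocks satisfy the coarse correlated equilibrium conditions up to a small average error, and approach Wardrop equilibrium in congestion games with small users. For one round of dominance, and for regret, the threshold is sharp up to constants at fixed accuracy. Below it, a clock offset of half a period can keep almost everyone on a strictly dominated action forever. Finally, with finitely many types and private outcomes, a continuous anonymous allocation rule is virtually implementable in crowds if and only if it is envy-free.

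## 1 Introduction

A link in the core of the Internet is shared by a great many flows. Each adjusts its behavior in light of the service it receives, knows almost nothing about the others, and keeps its own time. Friedman and Shenker (1998) built a theory on these facts. They specified a class of "reasonable" learning algorithms and asked what can be predicted about any group of them. With a common clock, such learners eliminate dominated actions iteratively. Without one, the guarantee shrinks to the serially unoverwhelmed set, which is often the whole game, and only strictly strategyproof rules can be implemented.

To see the difficulty, suppose that users of one link choose a low or a high rate, and that the high rate is strictly dominant. A user tries the high rate. Before she has finished measuring the result, others react and congest the link. She concludes, correctly, that the high rate pays less. Making every user small does not remove the problem, because a small change can set off a large reaction.

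Friedman and Shenker fix the population and let the learners become arbitrarily careful, and hence slow to respond. We ask two questions about populations that are large relative to the response time. How large must the population be for asynchrony to stop mattering, whatever algorithms are used? And what can a designer then implement?

The answers come from comparing two quantities. A learner can persist with a dominated action only if her own experiments keep making it look good, and for this they must move the state of the network. A responsive learner needs fresh evidence of this kind every $N$ steps. But a state described by $H$ nats can depend appreciably on only $O(H)$ random choices at once, however those choices are spread over timescales. When $n\gg NH$ there is not enough evidence to go around.

First, in Section 3.3, we prove two convergence theorems, for clocks that are deterministic and individually steady. Theorem 1 concerns reasonable learners with failure probability $\omega$. Its bound is governed by the *crowding number*

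$$\chi=\frac{n\log(1/\omega)}{NH}.$$

If $n$ and $\chi$ are large and the learners' error parameters are small, most players at most times avoid actions that are dominated by a fixed margin. The same holds for $K$ rounds of robust elimination if $n\gg NH$ and $N^{2K-2}\omega$ is small. Theorem 2 concerns periodic clocks. It shows that a bandit regret guarantee yields approximate equilibrium in real time, on average over players, when $n\gg NH$. Neither theorem assumes noise, small step sizes, a common algorithm, or a bound on the ratio of speeds.

Second, in Section 3.4, we show that the thresholds have the right order. In a congestion game with linear costs, one round of dominance can fail completely with $\chi$ bounded away from zero. The regret conclusion can fail with $n/(NH)$ bounded away from zero.

Third, in Section 4, we turn to design. In a crowded network of small users, low-regret learners on periodic clocks stay near Wardrop equilibrium at most times, so marginal-cost tolls give nearly maximal welfare. For finitely many types and private outcomes, we also characterize the continuous anonymous rules that can be virtually implemented in crowds. They are the envy-free ones.

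## 2 Learning on Separate Clocks

### 2.1 Model

We use the model of Friedman and Shenker. There are $n$ players. Player $i$ has an action set $A_i$ with at most $q$ elements and a payoff function $G_i:A\to[0,1]$, where $A=\prod_i A_i$. Logarithms are natural.

Player $i$ has deterministic decision times $t_i^1<t_i^2<\cdots$, and holds some fixed action before the first. The intervals $I=[t_i^k,t_i^{k+1})$ are her *epochs*. Epochs of different players are regarded as distinct even if they coincide as intervals. At the start of $I$ she draws an action $a_I$ and holds it throughout $I$. At the end she observes only

$$y_I=\int G_i(a(t))\,d\beta_I(t),$$

where $a(t)$ is the profile at time $t$ and $\beta_I$ is a fixed probability measure on $I$. A *learner* maps her past actions and payoffs to the distribution $p_k$ of her $k$th action. Different draws use independent randomness.

**Definition 1.** *The clocks are $B$-steady if each player $i$ has a scale $\tau_i>0$ such that $0\le t_i^1\le\tau_i$, each of her epochs has length at most $\tau_i$, and each of her measures $\beta_I$ has density at most $B/\tau_i$. They are periodic if they are $1$-steady.*

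Thus a periodic clock has period $\tau_i$, any phase, and uniform averaging. Steadiness restricts each clock separately and says nothing about $\tau_i/\tau_j$. Write $\tau_I$ for the scale of the owner of $I$, and $\tau^+=\max_i\tau_i$.

### 2.2 Reasonable and Low-Regret Learners

Our assumptions concern a single learner facing an *environment*. This is any randomized procedure, possibly with a private state, that answers each action with a payoff in $[0,1]$. Let $\mu_k(b)$ be the expected payoff it would return for action $b$ at step $k$, given everything that precedes the $k$th draw.

**Definition 2.** *Let $\epsilon,\delta,\omega\in(0,1)$. A learner is $(\epsilon,\delta,N,\omega)$-reasonable if the following holds for every environment, every $k>N$ and all actions $a,b$. If $\mu_j(b)\ge\mu_j(a)+\delta$ almost surely for $k-N\le j<k$, then*

$$\Pr[p_k(a)>\epsilon]\le\omega.$$

For two actions this is Friedman and Shenker's responsiveness. For more actions it is the pairwise form that their convergence proofs use (compare their Theorem 2), and we take it as the definition. Allowing a private state adds nothing, since it can be averaged out given the learner's history.

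They also require *monotonicity*. With past actions held fixed, raising the past payoffs of $a$ and lowering those of other actions must not make $a$ less likely. Our convergence results do not need this. The learners in our counterexample to dominance satisfy it.

**Definition 3.** *Let $\Psi$ be a set of maps from actions to actions. A learner has $\Psi$-regret $(\rho,N)$ if, for every environment, every $\psi\in\Psi$ and every block of steps $jN<k\le(j+1)N$,*

$$E\sum_k\big[\mu_k(\psi(a_k))-\mu_k(a_k)\big]\le\rho N.$$

Constant maps give *external* regret, and all maps give *swap* regret. For example, Exp3 restarted every $N$ steps has external regret with $\rho=\sqrt{2q\log q/N}$ (Auer et al. 2002; Bubeck and Cesa-Bianchi 2012, Theorem 3.1). A learner has *floor* $\phi$ if $p_k(b)\ge\phi$ always.

### 2.3 An Example

A standard discounted form of exponential weights belongs to both classes. We need this fact in Section 4.

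**Lemma 1.** *Given $q,\epsilon,\delta,\rho$, there is $c>0$ such that, for all large $N$, some learner with $q$ actions is $(\epsilon,\delta,N,e^{-cN})$-reasonable and has external regret $(\rho,N)$. The regret bound holds conditionally on everything that precedes the block.*

*Proof:* Take parameters $\phi<1/q$, $\lambda$ and $\alpha=C/N$. Start from $z_1=0$ and set

$$\tilde p_k(b)\propto e^{\lambda z_k(b)},\qquad p_k=(1-q\phi)\tilde p_k+\phi,$$

$$\hat y_k(b)=\frac{y_k\mathbf 1[a_k=b]}{p_k(b)},\qquad z_{k+1}=(1-\alpha)z_k+\alpha\hat y_k.$$

The entries of $\hat y_k$ and $z_k$ lie in $[0,1/\phi]$, and $\hat y_k$ has conditional mean $\mu_k$.

Suppose $b$ beats $a$ by $\delta$ in the last $N$ steps. Then $z_k(b)-z_k(a)$ is at least $\delta-e^{-C}(\delta+1/\phi)$ plus a sum of $N$ martingale differences bounded by $2\alpha/\phi$. For large $C$, Azuma's inequality shows that it is at least $\delta/2$, except with probability $\exp(-N\delta^2\phi^2/(128C^2))$. In that case $p_k(a)\le\phi+e^{-\lambda\delta/2}$.

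For regret, let $Y_k=\lambda^{-1}\log\sum_{b'}e^{\lambda z_k(b')}-z_k(b)$, which lies in $[0,\,1/\phi+\lambda^{-1}\log q]$. Taylor's theorem and the inequality $z_k(b)-\langle\tilde p_k,z_k\rangle\le\lambda^{-1}\log q$ give

$$Y_{k+1}-Y_k\le\alpha\big(\langle\tilde p_k,\hat y_k\rangle-\hat y_k(b)\big)+\alpha\lambda^{-1}\log q+\lambda\alpha^2/\phi^2.$$

Summing over a block bounds the conditional expected regret per step by

$$q\phi+\frac{\log q}{\lambda}+\frac{1/\phi+\lambda^{-1}\log q}{C}+\frac{\lambda C}{N\phi^2}.$$

Choose $\phi$ small, and then $\lambda$, $C$ and $N$ large, in that order. □

## 3 Crowds of Learners

### 3.1 Context and Definitions

We first measure how much about a profile matters to the players.

**Definition 4.** *Let $0<\gamma<1$ and $H\ge1$. The game has $\gamma$-entropy at most $H$ if there is a map $s$ from $A$ to a set of at most $e^H$ states such that $s(a)=s(a')$ implies*

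$$|G_i(b,a_{-i})-G_i(b,a'_{-i})|\le\gamma/2\qquad\text{for all } i \text{ and all } b\in A_i.$$

Two classes of games will serve as examples.

*Anonymous games.* Players have a common action set and types $\theta_i$ from a finite set. Payoffs are $G_i(a)=u_{\theta_i}(a_i,x(a))$, where $x(a)$ is the empirical distribution of actions and each $u_\theta$ is continuous. Round $x(a)$ to a fine grid. By uniform continuity, for each $\gamma$ the entropy is at most a constant for all large $n$.

*Congestion games.* There are $m$ links. An action $b$ of user $i$, such as a route and a rate, places load $r_{ie}(b)\in[0,1]$ on link $e$. We assume $\sum_e r_{ie}(b)\le h$, where $h\ge1$. With $x_e(a)=\sum_i r_{ie}(a_i)$, payoffs are

$$G_i(a)=v_i(a_i)-\sum_e r_{ie}(a_i)\,c_e(x_e(a)).$$

The values $v_i$ are arbitrary, subject to payoffs lying in $[0,1]$. Each cost $c_e:[0,\infty)\to[0,1]$ is nondecreasing and $\sigma$-Lipschitz.

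Record each $c_e(x_e(a))$ to within an interval of length $\gamma/(4h)$. One user changes each cost by at most $\sigma$, so the difference in Definition 4 is at most $\gamma/4+2h\sigma$. Hence we may take

$$H=m\log\lceil4h/\gamma\rceil\qquad\text{whenever }8h\sigma\le\gamma.\tag{1}$$

Next we identify the moves that affect the crowd. Order all epochs by starting time, breaking ties in a fixed way. Let $\mathcal F_I$ be the $\sigma$-field generated by the draws before $I$, and let $\mathcal F_I^+$ include $a_I$ as well. If $i$ owns $I$, define for $b\in A_i$

$$\nu_I(b)=\int E[G_i(b,a_{-i}(t))\mid\mathcal F_I]\,d\beta_I(t),\qquad \nu_I^+(b)=\int E[G_i(b,a_{-i}(t))\mid\mathcal F_I^+]\,d\beta_I(t).$$

The vector $\nu_I$ evaluates all of her actions against the same forecast of the others, so it respects dominance. Her actual expected payoff is $\nu_I^+(a_I)$, which includes their reaction to her draw.

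**Definition 5.** *Epoch $I$ is leading if $\max_b|\nu_I^+(b)-\nu_I(b)|>\gamma$. We write $L_I$ for the indicator of this event, which is $\mathcal F_I^+$-measurable.*

### 3.2 Leaders Are Scarce

Throughout this subsection the clocks are $B$-steady and the game has $\gamma$-entropy at most $H$. Put

$$\ell=2BH/\gamma^2.$$

The first two lemmas hold for all learners. The first says that, on average, at most $\ell$ players are leading at a time.

**Lemma 2.** *Let $\mathcal I$ be a deterministic family of epochs contained in a bounded interval $J$. Let $\mathcal F$ be a $\sigma$-field contained in $\mathcal F_I$ for every $I\in\mathcal I$. Then*

$$E\Big[\sum_{I\in\mathcal I}\tau_IL_I\ \Big|\ \mathcal F\Big]\le\ell\,|J|.$$

*Proof:* Consider the conditional laws of the state $s(a(t))$ given $\mathcal F_I^+$ and given $\mathcal F_I$. Let $d_I(t)$ be their total variation distance, and $\kappa_I(t)$ the relative entropy of the first with respect to the second.

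Each function $a\mapsto G_i(b,a_{-i})$ is within $\gamma/4$ of a $[0,1]$-valued function of $s(a)$. Therefore

$$|\nu_I^+(b)-\nu_I(b)|\le\gamma/2+\int d_I(t)\,d\beta_I(t).$$

If $I$ is leading, the inequalities of Jensen and Pinsker give

$$\frac{\gamma^2}{4}\le\int d_I(t)^2\,d\beta_I(t)\le\frac{B}{2\tau_I}\int_J\kappa_I(t)\,dt.$$

So in all cases $\tau_IL_I\le(2B/\gamma^2)\int_J\kappa_I(t)\,dt$.

Fix $t$. The quantity $E[\kappa_I(t)\mid\mathcal F_I]$ is the expected decrease in the entropy of the conditional law of $s(a(t))$ when $a_I$ is revealed. Sum over all epochs from the first member of $\mathcal I$ to the last. The terms are nonnegative, their expectations given $\mathcal F$ telescope, and the entropy lies in $[0,H]$. Hence $E[\sum_{I\in\mathcal I}\kappa_I(t)\mid\mathcal F]\le H$. Integrate over $J$. □

A leading epoch can affect its owner's behavior for $N$ further epochs, and these periods of influence overlap across timescales. We need to know that they rarely pile up. Put

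$$T=(N+1)\tau^+,\qquad\Lambda=(N+1)\ell.$$

For $t\ge T$, the *window* of player $i$ at $t$ consists of her $N$ epochs before the one containing $t$. It lies in $[t-(N+1)\tau_i,\,t]$. Let $W_i(t)$ be the number of leading epochs in it, and let $W(t)=\sum_iW_i(t)$.

**Lemma 3.** *For every interval $J\subseteq[T,\infty)$ of length $T$ and every $w\ge0$,*

$$\frac1T\int_J\Pr[W(t)\ge w]\,dt\le3e^{-w/(3\Lambda)}.$$

*Proof:* If $I$ starts at $u$, let $\tilde I=[u,\,u+(N+1)\tau_I]$. Let $J'$ be $J$ extended backward by $T$. Call $I_1<\cdots<I_r$ a *chain* if $I_1\subseteq J'$ and $I_{j+1}\subseteq\tilde I_j$ for each $j<r$.

An epoch $I$ in a window at $t$ ends by $t$ and satisfies $t\in\tilde I$. So any $r$ epochs from the windows at a time $t\in J$, taken in order, form a chain with $t\in\tilde I_r$. It follows that

$$\int_J\binom{W(t)}{r}\,dt\le\sum_{\text{chains}}L_{I_1}\cdots L_{I_r}\,|\tilde I_r|.$$

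Fix $I_1,\dots,I_{r-1}$ and condition on $\mathcal F_{I_{r-1}}^+$. By Lemma 2, the sum of $L_{I_r}|\tilde I_r|$ over admissible $I_r$ has conditional expectation at most $\Lambda|\tilde I_{r-1}|$. Repeating this step bounds the expectation of the whole sum by $\Lambda^r|J'|=2T\Lambda^r$.

Multiply by $(2\Lambda)^{-r}$, sum over $r\ge1$, and add $T$ for $r=0$. This gives

$$\int_JE\Big(1+\frac1{2\Lambda}\Big)^{W(t)}dt\le3T.$$

Since $\Lambda\ge1$, we have $\log(1+1/(2\Lambda))\ge1/(3\Lambda)$. Apply Markov's inequality. □

The last lemma shows that it takes about $\log(1/\omega)$ leading epochs to mislead a reasonable learner.

**Lemma 4.** *Let player $i$ be $(\epsilon,\delta,N,\omega)$-reasonable. Fix $t\ge T$ and $a,b\in A_i$, and let $p$ be the distribution from which her action at $t$ was drawn. Let $\mathcal E$ be the event that*

$$\nu_I(b)\ge\nu_I(a)+\delta+2\gamma\tag{2}$$

*for every $I$ in her window at $t$. Then*

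$$E\big[\gamma^{W_i(t)}\,\mathbf 1_{\mathcal E}\,\mathbf 1[p(a)>\epsilon]\big]\le\omega.$$

*Proof:* We build an environment for her learner. It simulates the other players, making their draws in order, and returns her payoffs from the game until it *quits*. Once it has quit, it pays $1$ for $b$ and $0$ for everything else. It quits in three circumstances:

- It quits before the draw at an epoch of the window, if (2) fails there.
- After a draw that makes an epoch of the window leading, it quits with probability $1-\gamma$, before paying.
- It quits before paying if it is given an action that had probability zero.

Consider an epoch $I$ of the window at which it has not quit before the draw. If drawing $b$ is possible and would not make $I$ leading, the mean payoff for $b$ is at least $\nu_I(b)-\gamma$. Otherwise that mean is at least $1-\gamma$, which is again at least $\nu_I(b)-\gamma$. In the same way, the mean payoff for $a$ is at most $\nu_I(a)+\gamma$. So $b$ beats $a$ by $\delta$. This is also true after quitting.

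Definition 2 therefore applies, and in this environment $p(a)>\epsilon$ with probability at most $\omega$. Now take any sequence of draws by all players preceding her epoch at $t$. The probability that the simulation produces it without quitting equals its probability in the game multiplied by $\gamma^{W_i(t)}\mathbf 1_{\mathcal E}$. Sum over the sequences for which $p(a)>\epsilon$. □

### 3.3 Convergence Results

In a crowd some players are always experimenting, so elimination must tolerate a few exceptions.

**Definition 6.** *Let $\Delta,\eta\in(0,1)$. Sets $A_i=D_i^0\supseteq D_i^1\supseteq\cdots\supseteq D_i^K$ form an elimination sequence with margin $\Delta$ and tolerance $\eta$ if, for each $a\in D_i^{j-1}\setminus D_i^j$, some $b\in A_i$ satisfies*

$$G_i(b,a'_{-i})\ge G_i(a,a'_{-i})+\Delta$$

*at every profile $a'$ in which at most $\eta n$ players are outside their sets $D^{j-1}$.*

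Let $Z_j(t)$ be the event that more than $\eta n$ players have $a_i(t)\notin D_i^j$. We can now state the main result.

**Theorem 1.** *Consider an elimination sequence of length $K\ge1$ with margin $\Delta$ and tolerance $\eta$. Put $\gamma=\Delta/4$, and suppose that the game has $\gamma$-entropy at most $H$. Let the clocks be $B$-steady, and let every learner be $(\epsilon,\delta,N,\omega)$-reasonable with $\epsilon\le\eta/(8q)$ and $\delta\le\Delta/4$. Then, for every interval $J\subseteq[KT,\infty)$ of length $T$,*

$$\frac1T\int_J\Pr[Z_K(t)]\,dt\ \le\ 2\Big(\frac{128BN}{\Delta\eta}\Big)^{K-1}\Big(3e^{-c_0\chi}+\frac{4q\sqrt\omega}{\eta}+e^{-\eta n/24}\Big),$$

*where*

$$\chi=\frac{n\log(1/\omega)}{NH},\qquad c_0=\frac{\eta\gamma^2}{96B\log(1/\gamma)}.$$

*Proof:* Let $\zeta_j$ be the supremum of $T^{-1}\int_J\Pr[Z_j(t)]\,dt$ over intervals $J\subseteq[jT,\infty)$ of length $T$. Then $\zeta_0=0$. Fix $j\ge1$ and such an interval $J$.

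Call an epoch $I$ *exposed* if

$$\int\Pr[Z_{j-1}(u)\mid\mathcal F_I]\,d\beta_I(u)>\Delta/8.$$

The sets are nested, so every $a\notin D_i^j$ has an action $b$ that beats it by $\Delta$ at any time when $Z_{j-1}$ fails. At an epoch of player $i$ that is not exposed,

$$\nu_I(b)-\nu_I(a)\ge\Delta-2(\Delta/8)\ge\delta+2\gamma,$$

so (2) holds.

Define $w$ by $\gamma^w=\sqrt\omega$. A player who is outside $D_i^j$ at time $t\in J$ belongs to one of four classes:

- (a) Her window contains an exposed epoch.
- (b) She has $W_i(t)>w$.
- (c) Neither of these holds, and her current distribution gives more than $\epsilon$ to some action outside $D_i^j$.
- (d) Her current distribution gives at most $\epsilon$ to each action outside $D_i^j$, and she drew one of them.

On $Z_j(t)$ some class has more than $\eta n/4$ members. We bound the probability of this for each class, averaged over $t\in J$.

(a) By Markov's inequality, player $i$ is in this class with probability at most

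$$\frac{8B}{\Delta\tau_i}\int_{t-(N+1)\tau_i}^{t}\Pr[Z_{j-1}(u)]\,du.$$

All the times $u$ involved lie in an interval of length $2T$ inside $[(j-1)T,\infty)$. By Fubini's theorem, the average over $J$ is at most $16B(N+1)\zeta_{j-1}/\Delta$. Markov's inequality and $N+1\le2N$ then give the bound $Q\zeta_{j-1}$, where $Q=128BN/(\Delta\eta)$.

(b) If this class is large, then $W(t)\ge\eta nw/4$. Lemma 3 gives the bound $3\exp(-\eta nw/(12\Lambda))\le3e^{-c_0\chi}$.

(c) Apply Lemma 4 to each $a\notin D_i^j$. Player $i$ is in this class with probability at most $q\omega\gamma^{-w}=q\sqrt\omega$. Markov's inequality gives $4q\sqrt\omega/\eta$.

(d) Take the $n$ epochs containing $t$ in order. Given all earlier draws, each puts its owner in this class with probability at most $q\epsilon\le\eta/8$. So the size $X$ of the class satisfies $E\,2^X\le e^{\eta n/8}$, and $\Pr[X>\eta n/4]\le e^{-\eta n/24}$.

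Altogether,

$$\zeta_j\le Q\zeta_{j-1}+3e^{-c_0\chi}+4q\sqrt\omega/\eta+e^{-\eta n/24}.$$

Since $Q\ge2$, the theorem follows by induction. □

Fix $q,B,K,\Delta,\eta$. For $K=1$ the bound tends to zero when $n,\chi\to\infty$ and $\omega\to0$. For any $K$ it tends to zero when

$$\frac{n}{NH}\to\infty\qquad\text{and}\qquad N^{2K-2}\omega\to0,\tag{3}$$

because $e^{-c_0\chi}=\omega^{c_0n/(NH)}$ is then eventually at most $\sqrt\omega$. The ratios of the players' speeds appear nowhere.

An anonymous game with type distribution $\pi$ has a continuum version. Its serially undominated set is obtained by repeatedly deleting, for each type, any action that some pure action beats strictly at every distribution the surviving actions can generate. Suppose this process ends within $K\ge1$ rounds.

**Corollary 1.** *Consider a growing sequence of populations in an anonymous game, with type distributions tending to $\pi$ and with $B$-steady clocks for a fixed $B$. For each $\eta>0$ there are $\epsilon,\delta>0$ with the following property. If the learners are $(\epsilon,\delta,N,\omega)$-reasonable with $N/n\to0$ and $N^{2K-2}\omega\to0$, then the long-run expected fraction of time at which more than $\eta n$ players are outside the serially undominated set tends to zero.*

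*Proof:* At each round the feasible distributions form a compact set. So the finitely many strict inequalities hold with a common margin $\Delta$ on neighborhoods of these sets. For small $\eta$ and large $n$, the surviving sets therefore form an elimination sequence with margin $\Delta$ and tolerance $\eta$. The entropy is bounded, so (3) holds. The claim for larger $\eta$ follows from that for smaller $\eta$. □

This is the prediction Friedman and Shenker obtain for synchronous play in their Theorem 7.

We turn to regret. With a common clock, low regret immediately gives approximate equilibrium. Without one, a learner's regret concerns payoffs that include the others' reactions, whereas equilibrium holds the others fixed. Define the *equilibrium error* of player $i$ on an interval $J$ by

$$R_i(J)=\max_{\psi\in\Psi_i}\left(\frac1{|J|}\int_JE\big[G_i(\psi(a_i(t)),a_{-i}(t))-G_i(a(t))\big]\,dt\right)^{+}.$$

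For constant maps, these errors all vanish exactly when the time-averaged distribution of play is a coarse correlated equilibrium. For all maps, they vanish exactly when it is a correlated equilibrium.

**Theorem 2.** *Suppose that the clocks are periodic, the game has $\gamma$-entropy at most $H$, and each player $i$ has $\Psi_i$-regret $(\rho,N)$. Then, for every bounded interval $J\subseteq[0,\infty)$,*

$$\frac1n\sum_iR_i(J)\ \le\ \rho+2\gamma+\frac{4N^*H}{\gamma^2n}+\frac{2N\tau^+}{|J|},\tag{4}$$

*where $N^*=N$. If all learners have floor $\phi>0$, we may take $N^*=\min\{N,1/\phi\}$.*

*Proof:* Fix a player $i$, a map $\psi\in\Psi_i$ and one of her blocks. Let $V$ be the number of leading epochs in the block, and let

$$S=\sum_I\big[\nu_I^+(\psi(a_I))-\nu_I^+(a_I)\big],$$

summed over the block. We claim that

$$E\,S\le(\rho+2\gamma)N+2N^*\,E\,V.\tag{5}$$

Consider the environment that simulates the game until, within the block, it receives a draw $b$ that is leading or had probability zero. It then pays $\nu_I(b)$, and afterward pays $0$. Couple it with the game up to that moment.

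While the simulation lasts, its means satisfy $|\mu_I(b)-\nu_I(b)|\le\gamma$ for all $b$. So on the event $V=0$, throughout the block,

$$\nu_I^+(a_I)=\mu_I(a_I),\qquad\nu_I^+(\psi(a_I))\le\mu_I(\psi(a_I))+2\gamma.$$

On this event $S$ exceeds the regret sum in the new environment by at most $2\gamma N$. Otherwise it exceeds that sum by at most $2N$. Since $\Pr[V\ge1]\le E\,V$, this proves (5) with $N^*=N$.

If there is a floor, use the game itself as the environment. At an epoch where no draw would be leading, the two regret terms differ by at most $2\gamma$. At any other epoch they differ by at most $1$. The probability that some draw would make $I$ leading is at most $E\,L_I/\phi$. This proves (5) with $N^*=1/\phi$.

The integral in the definition of $R_i$, taken over the block, equals $\tau_iE\,S$. The whole blocks inside $J$ cover all of $J$ except for length at most $2N\tau_i$. Hence

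$$R_i(J)\le\rho+2\gamma+\frac{2N\tau_i}{|J|}+\frac{2N^*}{|J|}\,E\sum_{I\subseteq J,\ I\text{ owned by }i}\tau_IL_I.$$

Average over $i$ and apply Lemma 2 with $B=1$. □

### 3.4 The Thresholds Are Tight

Take $m$ separate links, each with its own $n_0=n/m$ users, where $n_0\ge32$ is even. Each user chooses a low rate (action $0$) or a high rate (action $1$). If a fraction $x$ of the users on her link choose $1$, her payoff is as follows.

| Action | Payoff |
|---|---|
| $0$ | $\frac12-\frac7{16}x$ |
| $1$ | $\frac{19}{32}-\frac12x$ |

Switching from $0$ to $1$ gains at least $\frac1{32}-\frac1{2n_0}\ge\frac1{64}$. So action $1$ is dominant with margin $\Delta=1/64$.

This is a congestion game with rates $7/8$ and $1$, cost $x/2$, $h=1$ and $\sigma=4/n_0$. By (1), for $\gamma=\Delta/4$ and large $n_0$ we may take $H=7m$.

Divide the users of each link into two equal teams. All clocks are periodic with period $1$. One team starts at time $0$. The other starts at time $1/2$ and plays $0$ until then. If $x\ge1/2$ during at least half of an epoch, then in that epoch

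$$\text{action }1\text{ pays at most }\tfrac{15}{32},\qquad\text{action }0\text{ pays at most }\tfrac{25}{64}.\tag{6}$$

**Theorem 3.** *Let $\epsilon,\delta,\omega\in(0,1/2]$, $M=\lceil18\log(16/\omega)/(\epsilon\delta)^2\rceil$ and $N=12n_0M$. In this game there are monotone $(\epsilon,\delta,N,\omega)$-reasonable learners for which, at every time, the expected fraction playing the dominant action is at most $\epsilon/2+1/n_0$.*

*Proof:* The links are independent, so consider one of them.

*The learners.* Divide time into frames $[3j,3j+3)$. Assign the frames cyclically to the $2n_0$ pairs $(i,d)$, where $i$ is a user and $d\in\{0,1\}$. In a frame assigned to $(i,d)$, the epoch of user $i$ starting at $u\in\{3j+1,\,3j+\frac32\}$ is a *$d$-trial*. If $d=0$, then $[u+\frac12,u+\frac32)$ is a *reaction epoch* for each member of the other team.

Each user keeps two favorite actions $f_0$ and $f_1$, initially $f_d=d$. She groups her $d$-trials into stages of $M$. At the end of a stage she sets $f_d=1-d$ if both actions were tried in that stage and $1-d$ had the strictly higher sample mean. Otherwise she sets $f_d=d$. She plays as follows.

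- In a $d$-trial she plays $f_d$ with probability $1-\epsilon$.
- In a reaction epoch she plays $\max\{f_0,f_1\}$ if, in the preceding epoch, she played $0$ and received less than $1/2$.
- In every other case she plays $f_0$.

*They are monotone.* Hold past actions fixed, raise the payoffs of action $1$ and lower those of action $0$. Both favorites weakly increase, and the condition for reacting can only become true. So the probability of action $1$ weakly increases. With two actions, this also gives monotonicity for action $0$.

*They are reasonable.* Any $N$ consecutive epochs contain $2M$ trials of each kind. They therefore contain the last completed stage of each kind. Suppose one action beats the other by $\delta$ throughout these epochs.

Within a stage, each action $b$ has a constant probability $p_b\ge\epsilon$. Put $\kappa=\epsilon\delta/6$ and apply the Azuma–Hoeffding inequality to

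$$\mathbf 1[a_k=b]-p_b\qquad\text{and}\qquad y_k\mathbf 1[a_k=b]-p_b\mu_k(b),\qquad b=0,1.$$

All four stage averages are within $\kappa$ of zero, except with probability $8e^{-2M\kappa^2}\le\omega/2$. The sample mean of each $b$ is then within $2\kappa/(\epsilon-\kappa)\le2\delta/5$ of the stage average of $\mu_k(b)$. So with probability at least $1-\omega$, both favorites equal the better action. She then plays it with probability at least $1-\epsilon$ in every kind of epoch.

*Their joint play.* We show by induction over frames that everyone always has $f_0=0$ and $f_1=1$.

In a $1$-trial all other users play $0$. Action $0$ pays $1/2$ and action $1$ pays more, so $f_1$ remains $1$.

In a $0$-trial, action $0$ again pays $1/2$. Action $1$ lowers the payoff that the other team observes at time $u+\frac12$, and that whole team reacts. By (6), the trial pays less than $1/2$. So $f_0$ remains $0$.

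Thus action $1$ is played only by the user on trial and by a reacting team. A reaction has probability at most $\epsilon$ in each frame. □

These learners have $\chi\ge(\epsilon\delta)^2/8000$ when $H=7m$. With $\eta=1/2$ and small fixed $\epsilon$ and $\delta$, they satisfy the hypotheses of Theorem 1 for $K=1$. Yet $\Pr[Z_1(t)]\ge1-\epsilon-2/n_0$ at all times. For one round of dominance at fixed accuracy, the critical value of $\chi$ therefore lies between two positive constants, for all $m$, all large $n_0$ and all small $\omega$.

**Theorem 4.** *For all $\rho,\eta\in(0,1)$ there is $C$ such that the following holds in the same game whenever $N\ge Cn_0$. There are learners with external regret $(\rho,N)$ for which, at every time, the expected fraction playing the dominant action is at most $\eta$.*

*Proof:* Put $p=8/(\rho N)$ and $R=\lfloor\rho N/4\rfloor$. Call an epoch *clean* if the user played $0$ and received at least $1/2$.

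She starts each block afresh by playing $0$ twice. Then she uses the following rules.

- After a clean epoch she *probes*, by playing $1$, with probability $p$.
- After playing $0$ and receiving a payoff in $(\frac{25}{64},\frac12)$, she *reacts* by playing $1$.
- Otherwise she plays $0$.

An *alarm* occurs when a probe pays more than $1/2$, or at her $R$th unclean epoch of the block. She then runs Exp3 for the rest of the block.

*Regret.* Up to the alarm there are at most $R+1$ steps at which she may not probe. At any other step,

$$\mu(1)-\mu(0)\le\Pr[y>\tfrac12\mid\text{action }1]+\Pr[y<\tfrac12\mid\text{action }0].$$

So her conditional expected regret at such a step, against either action, is at most

$$\Pr[\text{the epoch is unclean}]+p^{-1}\Pr[\text{she probes and receives more than }\tfrac12].$$

These terms have expected sum at most $R+1/p$. Her expected regret in the block is therefore at most $2R+1+1/p+O(\sqrt N)$. This is at most $\rho N$ when $C$ is large.

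*Joint play.* Consider one link and one block, before any alarm. Suppose some members of a team probe at time $u$. Their previous epoch was clean, so the other team is playing $0$ on $[u-\frac12,u+\frac12)$.

If the whole team probes, (6) applies at once and nobody reacts. Otherwise every member of the other team receives a payoff in $(\frac{25}{64},\frac12)$ and reacts on $[u+\frac12,u+\frac32)$. By (6), this causes no further reaction.

In either case the probe pays less than $1/2$, and each user has at most two unclean epochs as a result. Nobody plays $1$ from $u+\frac32$ until the next probe. A probe can escape punishment only in the last epoch of a block, where an alarm has no effect.

The previous block can spoil only a user's first epoch. So the first effective alarm requires at least $(R-1)/2$ probes. The expected number of probes in a block is at most $n_0Np=8n_0/\rho$. Hence such an alarm has probability $O(n_0/(\rho^2N))$.

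At a given time, someone plays $1$ only if there was an effective alarm in the current or previous block, or a probe began within the last $3/2$ time units. The second event has probability at most $2n_0p$. The total is at most $\eta$ when $C$ is large. □

Here the average equilibrium error is at least $(1-\eta)/64$, although $NH/n$ can be kept bounded and $\rho$ is as small as we please. With two actions, swap regret is at most twice the bound on external regret, so the same failure occurs for swap regret. In particular, no population is large enough if the regret guarantee is allowed an arbitrarily long horizon.

## 4 Equilibrium and Mechanism Design

### 4.1 Congestion Games

Return to the congestion games of Section 3.1. A fractional profile $p^*$ assigns each user a distribution $p_i^*$ over her actions. It induces loads $x_e^*=\sum_i\sum_bp_i^*(b)r_{ie}(b)$ and costs $c_e^*=c_e(x_e^*)$. It is a *Wardrop equilibrium* if each $p_i^*$ is supported on the maximizers of

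$$g_i(b)=v_i(b)-\sum_er_{ie}(b)c_e^*.$$

These equilibria are the maximizers of the concave potential of Beckmann, McGuire and Winsten (1956),

$$\Phi(p)=\sum_i\sum_bp_i(b)v_i(b)-\sum_e\int_0^{x_e(p)}c_e(x)\,dx.$$

Fix one, and define

$$\operatorname{gap}(a)=\frac1n\sum_i\Big(\max_bg_i(b)-g_i(a_i)\Big)+\frac1n\sum_e\big(x_e(a)-x_e^*\big)\big(c_e(x_e(a))-c_e^*\big).$$

Every term is nonnegative. The first part measures how far users are from best replies to the equilibrium costs. The second is at least $(n\sigma)^{-1}\sum_e(c_e(x_e(a))-c_e^*)^2$, so it controls the distance of the actual costs from equilibrium.

**Theorem 5.** *Consider a congestion game with $8h\sigma\le\gamma$, played on periodic clocks by learners with external regret $(\rho,N)$. For every bounded interval $J\subseteq[0,\infty)$,*

$$\frac1{|J|}\int_JE\operatorname{gap}(a(t))\,dt\ \le\ \rho+2\gamma+h\sigma+\frac{4N^*m\log\lceil4h/\gamma\rceil}{\gamma^2n}+\frac{2N\tau^+}{|J|}.\tag{7}$$

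*Proof:* Fix a profile $a$ and write $c_e$ for $c_e(x_e(a))$. One user changes each cost by at most $\sigma$. Hence

$$G_i(b,a_{-i})\ge g_i(b)-\sum_er_{ie}(b)(c_e-c_e^*)-h\sigma,$$

while

$$G_i(a)=g_i(a_i)-\sum_er_{ie}(a_i)(c_e-c_e^*).$$

Average the difference over $b\sim p_i^*$ and over $i$. This gives

$$\frac1n\sum_i\sum_bp_i^*(b)\big[G_i(b,a_{-i})-G_i(a)\big]\ge\operatorname{gap}(a)-h\sigma.$$

Apply (4) and (1). □

Since the gap is nonnegative, a small right side in (7) means that play is near equilibrium at most times.

For example, fix $q$ and $h$, suppose $\sigma=O(m/n)$, and let users restart Exp3 every $N\approx(n/m)^{2/5}$ steps. Taking $\gamma=(m/n)^{1/5}$ gives a long-run gap of $O((m/n)^{1/5}\log(n/m))$ as $n/m\to\infty$, for all periods and phases.

Now suppose that link $e$ imposes a physical cost $d_e(x)$ per unit of traffic. Welfare is $\sum_iv_i(a_i)-\sum_ex_ed_e(x_e)$. The marginal-cost toll $xd_e'(x)$ makes users face the cost $c_e(x)=(xd_e(x))'$.

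**Corollary 2.** *If the tolled game and its learners satisfy the hypotheses of Theorem 5, then expected welfare per user, averaged over $J$, falls short of the optimum by at most the right side of (7).*

*Proof:* With these costs, $\Phi$ is welfare. Moreover,

$$\Phi(p^*)-\Phi(a)=\sum_i\Big(\max_bg_i(b)-g_i(a_i)\Big)+\sum_e\int_{x_e^*}^{x_e(a)}\big(c_e(x)-c_e^*\big)\,dx\le n\operatorname{gap}(a).\qquad\square$$

The tolls require no knowledge of the users' values, algorithms or speeds, and users never report a utility function.

### 4.2 Implementable Rules

Let $X$ be a finite set of private outcomes, such as service levels with payments. Let $\Theta$ be a finite set of types with utilities $U_\theta:X\to[0,1]$, extended linearly to lotteries. Assume that no $U_\theta$ is constant and that distinct types have distinct preferences over lotteries. Write $\mathcal P(\cdot)$ for the set of distributions and $\|\cdot\|$ for total variation distance.

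A *rule* is a continuous map $f:\Theta\times\mathcal P(\Theta)\to\mathcal P(X)$. It specifies what type $\theta$ should receive when the type distribution is $\pi$. It is *envy-free* if

$$U_\theta(f(\theta,\pi))\ge U_\theta(f(\theta',\pi))\qquad\text{for all }\theta,\theta',\pi.$$

A *mechanism* is a finite message set $S$ with a continuous map $\mathcal M:S\times\mathcal P(S)\to\mathcal P(X)$. It defines the anonymous game $G_i(a)=U_{\theta_i}(\mathcal M(a_i,x(a)))$. In a population with empirical type distribution $\pi$, its *error* is the upper limit of the time average of

$$\frac1n\sum_iE\,\big\|\mathcal M(a_i(t),x(a(t)))-f(\theta_i,\pi)\big\|.$$

**Definition 7.** *The rule $f$ is virtually implementable in crowds of reasonable learners if, for every $\xi>0$, there are a mechanism and positive constants $\epsilon,\delta,\omega,C$ with the following property. For every $N$ and every population of $n\ge CN$ users, the error is at most $\xi$ under all $(\epsilon,\delta,N,\omega)$-reasonable learners and all periodic clocks. For low-regret learners, replace $(\epsilon,\delta,\omega)$ by $\rho$ and require external regret $(\rho,N)$.*

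**Theorem 6.** *For a rule $f$ the following are equivalent:*

*i) $f$ is envy-free;*

*ii) $f$ is virtually implementable in crowds of reasonable learners;*

*iii) $f$ is virtually implementable in crowds of low-regret learners.*

*Proof:* Suppose $f$ is envy-free, and let $0<\xi<1$. Following Abreu and Matsushima (1992), we add a small lottery that makes truth strictly best.

Let $\hat U_\theta$ be $U_\theta$ shifted to have sum zero and scaled to have Euclidean norm one. Then $g_\theta=(1+\hat U_\theta)/|X|$ is a lottery. By the Cauchy–Schwarz inequality, $U_\theta(g_\theta)>U_\theta(g_{\theta'})$ for $\theta'\ne\theta$. Take $S=\Theta$ and

$$\mathcal M(\theta,x)=(1-\xi/4)f(\theta,x)+(\xi/4)g_\theta.$$

At each fixed $x$, truth beats every lie by a constant $2\Delta>0$. By uniform continuity, truth is dominant with margin $\Delta$ once $n$ is large.

Choose $\eta\le\xi/4$ so that $\|x-\pi\|\le\eta$ implies $\|f(\theta,x)-f(\theta,\pi)\|\le\xi/4$ for all $\theta$. Whenever at most $\eta n$ users lie, the average distance from $f$ is at most $3\xi/4$. It remains to show that more than $\eta n$ users lie for an expected fraction of time at most $\xi/4$.

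The game is anonymous, so for each $\gamma$ its entropy is bounded for large $n$. For reasonable learners, apply Theorem 1 with $K=1$, choosing $\epsilon,\delta,\omega$ small and then $C$ large. For low-regret learners, $R_i(J)$ is at least $\Delta$ times the expected fraction of $J$ during which user $i$ lies. Apply Theorem 2 and Markov's inequality, choosing $\rho,\gamma$ small and then $C$ large. Thus (i) implies (ii) and (iii).

Conversely, assume (ii) or (iii). Fix $\theta\ne\theta'$ and a rational $\pi$ with full support. Given $\xi$, take the mechanism and constants of Definition 7.

By Lemma 1, for some $N$ there is a learner in the required class whose conditional external regret in each block is at most $\xi N$. Give it to every user. Choose $n\ge CN$ so that the type distribution is exactly $\pi$, and so large that the change in $x$ caused by one message moves $\mathcal M$ by at most $\xi$. Start all clocks at time $0$. Give users of type $\theta$ period $1$, and all others period $N$.

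Let $i$ have type $\theta$ and let $j$ have type $\theta'$. All decisions occur at integer times, and simultaneous draws are conditionally independent. So we may regard the others' current actions as part of the state of $i$'s environment, with $\mu_k(b)=G_i(b,a_{-i})$.

The action $a_j$ is constant on each of $i$'s blocks and is determined when the block begins. The regret bound therefore shows that the time average of $E[G_i(a_j,a_{-i})-G_i(a)]$ over each block is at most $\xi$. Hence that of

$$E\big[U_\theta(\mathcal M(a_j,x))-U_\theta(\mathcal M(a_i,x))\big]$$

is at most $2\xi$. Average over all such $i$ and $j$, and use the bound on the error. This gives

$$U_\theta(f(\theta',\pi))-U_\theta(f(\theta,\pi))\le2\xi+\frac{\xi}{\pi(\theta)}+\frac{\xi}{\pi(\theta')}.$$

Let $\xi\to0$. Continuity extends the inequality to all $\pi$. □

### 4.3 Discussion

Friedman and Shenker asked for a characterization of the implementable rules, and whether virtual implementation could enlarge the class. Theorem 6 answers both questions for crowds, in the setting above. It admits every continuous rule that gives each user a favorite item from a common menu, even when the menu's prices and delays depend on demand.

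We have not imposed joint feasibility on mechanisms. However, the mechanism in the proof is within $\xi/4$ of $f$ at every profile of reports. It therefore respects, up to $O(\xi)$, any fixed linear per-capita capacity constraint that $f$ respects.

There is no conflict with Friedman and Shenker's construction of a full Stackelberg hierarchy. It fixes $n$ and uses sufficiently careful learners, so it is free to take $N$ far larger than $n$.

## 5 Related Work

The model, the notion of responsiveness and the stage learners used in Theorem 3 come from Friedman and Shenker (1998). Greenwald, Friedman and Shenker (2001) simulated asynchronous learners, and Chen (2003) studied them in the laboratory. Friedman and Shenker also treat certain nonatomic participation games, in which convergence follows because the serially unoverwhelmed set gives a single outcome. Our results need no such property.

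Several convergence theorems for large populations assume common rounds. Blum, Even-Dar and Ligett (2010) and Krichene, Drighès and Bayen (2014) show that no-regret learners approach Wardrop equilibrium. The passage from regret to equilibrium in Theorem 5 follows their reasoning. Kash, Friedman and Halpern (2009) prove that a countably infinite population of stage learners with common stages follows approximate best-reply dynamics, and they observe that more agents can make learning easier. For finite games played in rounds, Nisan and Zerah (2026) identify a class of learners that carries out iterated elimination.

Other work treats asynchrony for particular dynamics. Examples are Coucheney, Gaujal and Mertikopoulos (2013) for penalty-regulated learning, Kolumbus, Levy and Nisan (2023) for proportional response, and Wang et al. (2025) for gradient methods under a diagonal dominance condition and bounded update gaps. Theorems 1 and 2 use only each algorithm's one-player guarantee. In exchange they require a crowd and steady clocks.

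The idea that few agents can be pivotal for an aggregate outcome goes back to Green (1980), Fudenberg, Levine and Pesendorfer (1998), and Al-Najjar and Smorodinsky (2000). Pai, Roth and Ullman (2014) give a version based on differential privacy.

The closest work is that of Sugaya and Wolitzky (2026). They study equilibria of discounted repeated games with independent player-level noise. They show that cooperation is impossible when the per-capita channel capacity of monitoring is much smaller than the discount rate, and they prove a near converse. Lemma 2 is an information bound of the same kind, and our threshold parallels theirs, with response time in place of patience.

Our setting has no equilibrium assumption, no common periods and no exogenous noise, and payoffs are observed exactly. The randomness comes from the learners' own guarantees, through Lemma 4 and the coupling in Theorem 2. Lemma 3 controls the interaction of timescales. Its proof adapts the moment method of Khas'minskii (1959) to an estimate of John–Nirenberg type. Lemma 4 is a change of measure in the tradition of Lai and Robbins (1985).

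Finally, Azevedo and Budish (2019) showed that envy-freeness yields strategyproofness in the large. Theorem 6 shows that, for continuous rules, the same condition describes what can be achieved when users merely learn, each at her own speed.

## 6 Open Questions

Our bounds concern most players at most times, and their constants are too large for engineering use. The learners in Section 3.4 were designed to collude. It would be useful to know the true thresholds for algorithms that are actually deployed.

For two or more rounds of elimination, we do not know whether the factor $N^{K-1}$ in Theorem 1 is necessary. Nor do we know the best dependence on $\gamma$ in Theorem 2, which determines the rate at which a growing crowd approaches equilibrium.

We have also assumed that clocks are fixed in advance. On the Internet, update times depend on round-trip delays and hence on congestion. If a user's action can change the interval over which she measures her payoff, it can affect that payoff without moving the state of the network, and Lemma 2 does not account for this. Determining how much of this dependence a crowd can tolerate is the most important question left open here.
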